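# Euclidean location rules with a convex inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A location rule assigns one point to every finite weighted point set in $\mathbb R^d$, $d\ge2$, which is not contained in a hyperplane. Its inverse problem asks for weights under which a prespecified point is chosen. We consider rules that commute with all isometries and depend continuously on the weights. We prove that the inverse problems of such a rule have convex feasible sets if and only if the rule minimizes $\sum_i w_i\rho(\|x-P_i\|)$ for a convex, strictly increasing function $\rho$. No objective function is assumed, and no regularity in the positions of the points. Among these rules, the Fermat-Weber point is the only one that obeys the majority principle, and the only one that is both independent of the unit of length and robust against an outlier. The centroid is the only one that commutes with affine maps. For unweighted customers the same classification holds, with consistency in place of convexity and with continuity in the distribution of the customers.

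## 1 Inverse and axiomatic location problems

In an inverse location problem the site of a facility is prescribed, and the data are to be adjusted at least cost until this site is selected. The difficulty depends on the rule by which sites are selected. Cai, Yang and Zhang [6] proved that an inverse center problem in networks is $\mathcal{NP}$-hard, while Burkard, Pleschiutschnig and Zhang [5] found fast algorithms for inverse median problems. Burkard, Galavii and Gassner [4] treated the Fermat-Weber point in the plane. Their methods rest on a special feature of this rule: the weights that lead to a prescribed point form a convex set, which is usually given by two linear equations. This raises the question of which other rules have a convex inverse problem.

The question belongs equally to axiomatic location theory. We shall see that convexity amounts to *consistency*: if two groups of customers lead to the same site, then so does their union. On tree networks, Holzman [10] characterized the mean, and Foster and Vohra [8] characterized the minimizers of sums of strictly convex functions of the distances. McMorris, Mulder and Roberts [13] treated the median in median graphs. In Euclidean space, Brady and Chambers characterized the Fermat-Weber point as the smallest rule satisfying a list of axioms [2], and for three customers as the only anonymous, neutral and Maskin monotonic rule [3]. These Euclidean results single out one rule and do not describe the class of consistent rules. For finitely many alternatives, Young [18] showed that consistency, continuity and symmetry lead to scoring rules. His theorem and its extension by Pivato [16] use invariance under permutations of the alternatives, which a location rule does not have.

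In statistics the same property is known as convexity of level sets. It is necessary for a statistic to minimize an expected loss. For real-valued statistics it is also sufficient under regularity conditions, see Osband [15] and Lambert, Pennock and Shoham [11]. For vector-valued statistics it is not sufficient in general, see Frongillo and Kash [9].

In this paper we determine all single-valued rules in $\mathbb R^d$, $d\ge 2$, that commute with isometries, are continuous in the weights and have a convex inverse problem. They are exactly the solutions of Weber problems with a convex, strictly increasing transportation cost. To our knowledge this classification is new. The proof borrows two classical ideas. One is the separation argument for real-valued functionals [7, 11, 15]. The other is d'Alembert's derivation of the parallelogram of forces from a functional equation, see Aczél [1]. The main obstacle to combining them is that the forces obtained by separation may have jumps and are not known to be measurable.

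Section 2 states the main theorem and Section 3 proves it. Section 4 gives the consequences for inverse problems and for the Fermat-Weber point. Section 5 treats unweighted customers.

## 2 Location rules and their inverse problems

Throughout, $d\ge2$, the norm is Euclidean, and $e_1,\dots,e_d$ is the standard basis. A *demand* is a nonnegative weight function on $\mathbb R^d$ with finite support. We write it as $w=\sum_i w_i[P_i]$. It is *proper* if its support is not contained in a hyperplane. In the plane this is the usual assumption that the points are not collinear. For a map $T$ of $\mathbb R^d$ and a real function $F$ we put
$$Tw:=\sum_i w_i[TP_i],\qquad F(w):=\sum_i w_iF(P_i).$$

**Definition 2.1.** *A location rule $m$ assigns a point $m(w)\in\mathbb R^d$ to every proper demand $w$. We consider the following properties.*

- **(E)** *$m(Tw)=Tm(w)$ for every isometry $T$, including reflections.*
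- **(C)** *For fixed $P_1,\dots,P_n$, the point $m(\sum_i w_i[P_i])$ is continuous on the set of nonnegative weight vectors that give a proper demand.*
- **(I)** *For every point $P_0$, the set of proper demands $w$ with $m(w)=P_0$ is convex.*

Property (I) says that every inverse problem with variable weights has a convex feasible set.

By (E), a proper demand that is centrally symmetric about $x$ is assigned the point $x$. An example is
$$b(x,r):=\sum_{j=1}^d\big([x+re_j]+[x-re_j]\big),\qquad r>0.$$
A rule is *consistent* if $m(w)=m(w')$ implies $m(w+w')=m(w)$.

**Lemma 2.2.** *A rule with (E) and (C) satisfies (I) if and only if it is consistent. In this case $m(tw)=m(w)$ for all $t>0$.*

*Proof.* Assume (I), and let $x=m(w)$ and $0<t<1$. Then $m(tw+(1-t)\varepsilon b(x,1))=x$ for every $\varepsilon>0$. Hence $m(tw)=x$ by (C). For $t>1$ apply this to the demand $tw$ and the factor $1/t$. Consistency follows because $w+w'$ is twice a convex combination of $w$ and $w'$.

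Conversely, consistency gives $m(tw)=m(w)$ for positive integers $t$, hence for positive rationals, and by (C) for all $t>0$. Together with consistency this yields (I). □

A *cost function* is a convex, strictly increasing function $\rho:[0,\infty)\to\mathbb R$ with $\rho(0)=0$. Its *Weber rule* $m_\rho$ assigns to $w$ the minimizer of
$$\Phi_w(x):=\sum_i w_i\,\rho(\|x-P_i\|).$$
The choice $\rho(t)=t$ gives the Fermat-Weber point, and $\rho(t)=t^2$ gives the centroid.

Let $w_0\ge0$ be the weight at a point $P_0$. For the other points put $r_i=\|P_i-P_0\|$ and $u_i=(P_i-P_0)/r_i$. The subgradient criterion shows that $P_0$ minimizes $\Phi_w$ if and only if there are numbers $t_i$ with
$$\rho'_-(r_i)w_i\le t_i\le\rho'_+(r_i)w_i,\qquad \Big\|\sum_i t_iu_i\Big\|\le\rho'_+(0)\,w_0. \tag{1}$$

**Proposition 2.3.** *Let $\rho$ be a cost function.*

(a) *The rule $m_\rho$ is well defined and satisfies (E), (C) and (I).*

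(b) *If proper demands $w^k$ of total weight one are supported in a common bounded set and converge weakly to a proper demand $w$, then $m_\rho(w^k)\to m_\rho(w)$.*

(c) *The rule $m_\rho$ determines $\rho$ up to a positive factor.*

*Proof.* For $x\ne y$, some point of the support lies off the line through $x$ and $y$. Its distance from $(x+y)/2$ is strictly less than the mean of its distances from $x$ and $y$. Thus $\Phi_w$ is strictly convex. It is also coercive, so it has exactly one minimizer. Property (E) is clear, and (I) holds because $\Phi_w$ is linear in $w$.

Projection onto the convex hull of the support increases no distance to a point of the support. Hence the minimizer lies in this hull. In (b) the minimizers are therefore bounded, and $\Phi_{w^k}\to\Phi_w$ uniformly on bounded sets. Every cluster point of the minimizers thus minimizes $\Phi_w$. This proves (b) and also (C).

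Let $m_\rho=m_{\tilde\rho}$, and let both functions be differentiable at $r,s>0$. By (1), the demand $\rho'(s)[re_1]+\rho'(r)[-se_1]+b(0,r)$ is assigned the origin. Criterion (1) for $\tilde\rho$ now gives $\rho'(s)\tilde\rho'(r)=\rho'(r)\tilde\rho'(s)$. So $\tilde\rho'/\rho'$ is constant outside a countable set, which proves (c). □

Our main result is the converse.

**Theorem 2.4.** *A location rule in $\mathbb R^d$, $d\ge2$, satisfies (E), (C) and (I) if and only if it is the Weber rule of a cost function. The cost function is unique up to a positive factor.*

In particular, the three properties force the chosen site to lie in the convex hull of the given points and to depend continuously on their positions.

## 3 Rules with a convex inverse problem

Let $m$ satisfy (E), (C) and (I). We first construct the force which a customer exerts along an axis. We then show that this force obeys a cosine law, and finally we integrate it.

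### 3.1 The force along an axis

Put $e=e_1$, write points as $(a,z)\in\mathbb R\times\mathbb R^{d-1}$, and let $\sigma(a,z)=(a,-z)$. A demand is *axial* if $\sigma w=w$. For a proper axial demand, (E) gives
$$m(w)=\mu(w)\,e$$
with a real number $\mu(w)$.

**Lemma 3.1.** *For proper axial demands $w$ and $w'$, the number $\mu(w+w')$ lies in the closed interval between $\mu(w)$ and $\mu(w')$.*

*Proof.* The function $t\mapsto\mu((1-t)w+tw')$ is continuous on $[0,1]$, and its value at $1/2$ is $\mu(w+w')$. Suppose this value is larger than both end values, or smaller than both. Then some other value is attained on both sides of $1/2$, which contradicts (I). □

**Lemma 3.2.** *There is a function $V:\mathbb R^d\to\mathbb R$ with $V\circ\sigma=V$ such that for all proper axial demands*
$$\mu(w)>0\iff V(w)>0. \tag{2}$$
*It is unique up to a positive factor, and $V(v)<0$ for some proper axial demand $v$.*

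*Proof.* Let $S$ be a finite $\sigma$-invariant set containing the supports of $b(e,1)$ and $b(-e,1)$. The axial demands with support exactly $S$ form an open convex cone $O$ in the space of $\sigma$-invariant real functions on $S$. By (C), the sets $\{\mu>0\}$ and $\{\mu<0\}$ in $O$ are open and nonempty. By Lemmas 2.2 and 3.1, the sets $\{\mu>0\}$ and $\{\mu\le0\}$ in $O$ are disjoint convex cones.

Hence a nonzero linear functional $\Lambda_S$ is nonnegative on the first cone and nonpositive on the second. By openness it is positive where $\mu>0$ and negative where $\mu<0$. Thus
$$\mu(w)>0\iff\Lambda_S(w)>0 \tag{3}$$
holds on $O$. This determines $\Lambda_S$ up to a positive factor, since the boundary of $\{\mu>0\}$ in $O$ is a nonempty relatively open part of its kernel.

Next we extend (3) to every proper axial $w$ with support contained in $S$. Choose $v\in O$ with $\mu(v)<0$, so that $\Lambda_S(v)<0$. Note that $w+\varepsilon v\in O$ for $\varepsilon>0$.

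If $\mu(w)>0$, then $\mu(w+\varepsilon v)>0$ for small $\varepsilon$. Hence $\Lambda_S(w)>-\varepsilon\Lambda_S(v)>0$.

If $\mu(w)\le0$, then $\mu(w+\varepsilon v)\le0$ by Lemma 3.1. Hence $\Lambda_S(w+\varepsilon v)\le0$ for all $\varepsilon>0$, and so $\Lambda_S(w)\le0$.

Normalize by $\Lambda_S(b(e,1))=1$. By uniqueness, $\Lambda_{S'}$ extends $\Lambda_S$ whenever $S\subseteq S'$. The functionals therefore have a common extension $\Lambda$, and $V(P):=\frac12\Lambda([P]+[\sigma P])$ has the stated properties. □

Let $T$ be a reflection in a hyperplane containing the axis $\mathbb Re$. It commutes with $\sigma$ and preserves $\mu$. By uniqueness $V\circ T=cV$ with $c>0$, and $T^2=\mathrm{id}$ gives $c=1$. Hence $V(a,z)$ depends only on $a$ and the *height* $h=\|z\|$. From now on we write it as $V(a,h)$. For a unit vector $u$ define
$$V_u(P):=V\big(\langle P,u\rangle,\ \operatorname{dist}(P,\mathbb Ru)\big),\qquad U(a,h):=-V(-a,h).$$
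Thus $V_e$ is the function of Lemma 3.2.

**Proposition 3.3.** *The function $V$ has the following properties.*

- **(V1)** *If $m(w)=0$, then $V_u(w)\le0$ for every unit vector $u$.*
- **(V2)** *$V(a,h)\le U(a,h)\le V(a',h)$ for $a<a'$ and $h\ge0$. Moreover, $V(a,h)>0$ for $a,h>0$.*
- **(V3)** *If $w$ is an axial demand, proper or not, with $V_e(w)=0$, then $V_u(w)\le0$ for every unit vector $u$.*

*Proof.* (V1) By (E) we may assume $u=e$. We have $m(\sigma w)=0$, so consistency gives $\mu(w+\sigma w)=0$. By (2), $2V_e(w)=V_e(w+\sigma w)\le0$.

(V2) Put $R(a,h)=\sum_{j=2}^d([ae+he_j]+[ae-he_j])$. The demand $R(a_1,h)+R(a_2,h)$ is axial and centrally symmetric about $x=\frac12(a_1+a_2)e$. Add $\varepsilon b(x,1)$, apply (2) and let $\varepsilon\to0$. This gives
$$V(a_1,h)+V(a_2,h)\ \begin{cases}\le0&\text{if }a_1+a_2\le0,\\ \ge0&\text{if }a_1+a_2>0.\end{cases}$$
The pairs $(a,-a)$ and $(-a,a')$ yield the chain of inequalities. If $h>0$ and $a_1\neq a_2$, the demand is already proper, so the second inequality is strict. For $a,h>0$ we obtain $V(a,h)>-V(0,h)\ge0$.

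(V3) First let $w$ be proper. By (2), $\mu(w)\le0$ and $\mu(w+\varepsilon b(e,1))>0$ for all $\varepsilon>0$. Hence $\mu(w)=0$ by (C), and (V1) applies.

Since $V_e$ takes both signs on proper axial demands, there is a proper axial $v$ with $V_e(v)=0$. For general $w$, apply the first case to $w+\varepsilon v$ and let $\varepsilon\to0$. □

The rest of the proof uses only (V1), (V2) and (V3).

### 3.2 The cosine law

We first note that $V(a,h)$ has the sign of $a$ whenever $a\ne0$. For $a>0$ only the case $h=0$ remains. Here (V2) gives $V(a,0)\ge U(0,0)\ge0$. If $V(a,0)=0$, then (V3) for the demand $[ae]$ gives $V(a/\sqrt2,a/\sqrt2)\le0$, contrary to (V2). For $a<0$ we have $V(a,h)\le-V(-a,h)<0$.

We pass to polar coordinates. For $r>0$ and $\varphi\in\mathbb R$ let
$$f(r,\varphi):=V(r\cos\varphi,\ r|\sin\varphi|),\qquad g(r,\varphi):=U(r\cos\varphi,\ r|\sin\varphi|).$$
Both functions are even and $2\pi$-periodic in $\varphi$, and $g(r,\varphi)=-f(r,\varphi+\pi)$. Both have the sign of $\cos\varphi$ when $\cos\varphi\ne0$.

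Let $r,s>0$ and $0\le\theta<\pi/2$, and put $c=f(r,\theta)/g(s,0)>0$. The axial demand
$$w=[r(\cos\theta\,e_1+\sin\theta\,e_2)]+[r(\cos\theta\,e_1-\sin\theta\,e_2)]+2c\,[-se_1]$$
satisfies $V_e(w)=0$. Apply (V3) with $u=\pm(\cos\varphi\,e_1+\sin\varphi\,e_2)$. For every $\varphi$ we get
$$\begin{aligned}f(r,\varphi-\theta)+f(r,\varphi+\theta)&\le 2c\,g(s,\varphi),\\ g(r,\varphi-\theta)+g(r,\varphi+\theta)&\ge 2c\,f(s,\varphi).\end{aligned} \tag{4}$$
Where $f=g$, these inequalities become an equation. By (V2), this equality fails at only countably many points of each line of constant height. But (4) relates points on circles, and without measurability we cannot pass from lines to circles by Fubini's theorem. The next lemma makes this step.

**Lemma 3.4.** *There are countable sets $R_0\subset(0,\infty)$ and $\Theta\subset\mathbb R$ such that $f(r,\varphi)=g(r,\varphi)\ne0$ whenever $r\notin R_0$ and $\varphi\notin\Theta$.*

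*Proof.* By (V2), $V(\cdot,h)$ is nondecreasing. For $0<\alpha<\pi/2$ define its relative jump
$$J(r,\alpha):=\frac{V(a+,h)}{V(a-,h)}\ge1,\qquad a=r\cos\alpha,\quad h=r\sin\alpha.$$
Each line of constant height contains only countably many points with $J>1$. At a point with $J=1$, (V2) gives $f=g$. We claim that
$$J(r,\alpha)\,J(s,\beta)=J(r,\beta)\,J(s,\alpha) \tag{5}$$
for all $r,s>0$ and $\alpha,\beta\in(0,\pi/2)$.

For $\lambda$ near $1$, define acute angles by $\sin\alpha_\lambda=\lambda^{-1}\sin\alpha$ and $\sin\beta_\lambda=\lambda^{-1}\sin\beta$. Consider the four points with polar coordinates
$$(\lambda r,\alpha_\lambda),\quad(\lambda r,\beta_\lambda),\quad(\lambda s,\alpha_\lambda),\quad(\lambda s,\beta_\lambda).$$
Their heights do not depend on $\lambda$, and their first coordinates are continuous and strictly increasing in $\lambda$. So for all but countably many $\lambda$ we have $f=g$ at all four points.

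For such $\lambda$, use (4) with $\theta=0$ and the radii $\lambda r,\lambda s$. It gives $f(\lambda r,\varphi)=c\,f(\lambda s,\varphi)$ for $\varphi=\alpha_\lambda$ and $\varphi=\beta_\lambda$, with the same $c$. Hence
$$f(\lambda r,\alpha_\lambda)\,f(\lambda s,\beta_\lambda)=f(\lambda r,\beta_\lambda)\,f(\lambda s,\alpha_\lambda).$$
Let $\lambda$ tend to $1$ through these values, once from above and once from below. All limits are positive, and the quotient of the two limiting equations is (5).

Fix $(s,\beta)$ with $J(s,\beta)=1$. Then $J(r,\alpha)=J(r,\beta)J(s,\alpha)$, and both factors are at least one. Put
$$R_0=\{r:J(r,\beta)>1\},\qquad\Theta_0=\{\alpha:J(s,\alpha)>1\}.$$
Thus $J(r,\alpha)>1$ exactly if $r\in R_0$ or $\alpha\in\Theta_0$. Inside the open quadrant, the line of height $h>0$ meets every ray and every circle of radius $r>h$. Therefore $\Theta_0$ and $R_0\cap(h,\infty)$ are countable, and so is $R_0$.

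Finally let $\Theta$ consist of all $\pm\alpha+k\pi$ with $\alpha\in\Theta_0\cup\{0,\pi/2\}$ and $k\in\mathbb Z$. The symmetries of $f$ and $g$ give the assertion in all quadrants. □

Let $D=(0,\infty)\setminus R_0$. For $r\in D$ put $\psi(r):=g(r,0)>0$.

**Lemma 3.5.** *For $r\in D$ and $0<\theta<\pi/2$ we have $f(r,\theta)=\psi(r)\cos\theta$. The function $\psi$ is nondecreasing on $D$.*

*Proof.* Since $\Theta$ is countable, we can choose $\varphi$ such that $\varphi+k\theta\notin\Theta$ for all $k\in\mathbb Z$. Put $y_k=f(r,\varphi+k\theta)$. By Lemma 3.4 and (4) with $s=r$,
$$y_{k-1}+y_{k+1}=2c\,y_k,\qquad c=f(r,\theta)/\psi(r)>0.$$
The number $y_k$ is nonzero and has the sign of $\cos(\varphi+k\theta)$. Hence $y_0,\dots,y_N$ has $N\theta/\pi+O(1)$ sign changes.

If $c\ge1$, then $y_k=A+Bk$ or $y_k=Aq^k+Bq^{-k}$ with $q>1$. Such a sequence changes sign at most once. So $c=\cos\omega$ with $0<\omega<\pi/2$, and $y_k=A\cos(B+k\omega)$. This sequence has $N\omega/\pi+O(1)$ sign changes. It follows that $\omega=\theta$, which is the first assertion.

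Let $r<s$ belong to $D$, and let $0<h<r$. Then
$$\psi(r)\sqrt{1-h^2/r^2}=V\big(\sqrt{r^2-h^2},h\big)\le V\big(\sqrt{s^2-h^2},h\big)\le\psi(s).$$
Letting $h\to0$ gives $\psi(r)\le\psi(s)$. □

### 3.3 The cost function

*Proof of Theorem 2.4.* In view of Proposition 2.3 it remains to show that $m$ is a Weber rule. Define
$$\rho(t):=\int_0^t\psi(r)\,dr.$$
The integrand is positive, nondecreasing and defined outside a countable set. Hence $\rho$ is a cost function, and $\rho'=\psi$ outside a countable set.

For $h>0$ consider the even convex function $K_h(a)=\rho(\sqrt{a^2+h^2})$. By Lemma 3.5, $K_h'(a)=V(a,h)$ for all but countably many $a>0$. The same holds for $a<0$, because $V(-a,h)=-V(a,h)$ with countably many exceptions. As $V(\cdot,h)$ is nondecreasing, we obtain for $t>0$
$$K_h(a)-K_h(a-t)=\int_{a-t}^aV(a',h)\,da'\le t\,V(a,h).$$
For a unit vector $u$ and a point $P\notin\mathbb Ru$ this reads
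$$\rho(\|P-tu\|)\ge\rho(\|P\|)-t\,V_u(P). \tag{6}$$
Inequality (6) also holds for $P=0$. Indeed, $V(0,0)\ge V(-r,0)=-\psi(r)$ for all $r\in D$, so $\rho(t)\ge t\inf\psi\ge-tV(0,0)$.

Now let $w$ be a proper demand. After a translation we may assume $m(w)=0$. Let $u$ be a unit vector such that $\mathbb Ru$ contains no nonzero point of the support. Summing (6) and using (V1), we get
$$\Phi_w(tu)\ge\Phi_w(0)-t\,V_u(w)\ge\Phi_w(0)\qquad\text{for all }t>0.$$
These points $tu$ are dense in $\mathbb R^d$, and $\Phi_w$ is continuous. Thus $0$ minimizes $\Phi_w$, that is, $m(w)=m_\rho(w)$. □

### 3.4 Remark on the assumptions

None of the three properties can be omitted.

*Without (C).* The center of the smallest ball containing the support satisfies (E) and (I). It can jump when a weight reaches zero, so it is not a Weber rule.

*Without (I).* The weighted center, which minimizes $\max_iw_i\|x-P_i\|$, satisfies (E) and (C). With $v=\frac14R(0,1)$, it assigns the origin to both $[e]+[-e]+v$ and $[e]+\frac12[-2e]+v$. For the sum of these demands, $e$ is the only point at maximum weighted distance from the origin. So the origin is not its center.

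*Without (E).* In the plane, invariance under translations and rotations is not enough. Identify $\mathbb R^2$ with $\mathbb C$, and let $m(w)$ be the solution $x$ of
$$\sum_jw_j\,(P_j-x)\Big(1+\frac{\mathrm i}{2(1+|P_j-x|)}\Big)=0.$$
The map $z\mapsto z/(1+|z|)$ is 1-Lipschitz. After division by the total weight, the equation therefore describes the fixed point of a contraction with factor $1/2$. The solution is unique, is continuous in the weights, and commutes with translations and rotations. Property (I) holds because the equation is linear in $w$.

For $w=[0]+2[3]$, a real solution would have to be $x=2$, where the imaginary part of the sum is $1/6$. So the solution is not real. This remains true for the proper demand $w+\varepsilon([\mathrm i]+[-\mathrm i])$ with small $\varepsilon>0$, to which every Weber rule assigns a real point.

## 4 The role of the Fermat-Weber problem

In this section $m$ satisfies (E), (C) and (I), and $\rho$ is its cost function.

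### 4.1 The inverse problem

Let points $P_1,\dots,P_n$ be given which are not contained in a hyperplane. They have weights $w_i$, bounds $0<\underline w_i\le w_i\le\overline w_i$ and cost coefficients $c_i\ge0$. The inverse problem for a point $P_0$ is
$$\min\Big\{\sum_ic_i|w_i^*-w_i|\ :\ m\Big(\sum_iw_i^*[P_i]\Big)=P_0,\quad\underline w_i\le w_i^*\le\overline w_i\Big\}. \tag{7}$$

**Corollary 4.1.** *Problem (7) can be written with a linear objective, linear constraints and one second-order cone constraint. If $P_0$ avoids the given points and a countable family of spheres around them, then (7) is an inverse Fermat-Weber problem with rescaled data.*

*Proof.* The first statement follows from Theorem 2.4 and (1). Outside the exceptional set, $\rho$ is differentiable at every $r_i=\|P_i-P_0\|$, and (1) becomes $\sum_i\rho'(r_i)w_i^*u_i=0$. Multiply the $i$-th weight and its bounds by $\rho'(r_i)>0$, and divide $c_i$ by the same number. □

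In the second case we arrive, as in [4], at a linear program with $2n$ bounded variables and $d$ equations. For fixed $d$, and given the vectors $u_i$ and the numbers $\rho'(r_i)$, it can be solved with $O(n)$ arithmetic operations by the method of Megiddo and Tamir [14].

### 4.2 Characterizations

**Corollary 4.2.** *The rule $m$ commutes with all dilations if and only if it minimizes $\sum_iw_i\|x-P_i\|^p$ for some $1\le p<\infty$. It commutes with all invertible affine maps if and only if it is the centroid.*

*Proof.* Sufficiency is clear in both cases. Normalize $\rho(1)=1$. If $m$ commutes with dilations, then $t\mapsto\rho(\lambda t)$ defines the same rule as $\rho$ for every $\lambda>0$. By uniqueness, $\rho(\lambda t)=\rho(\lambda)\rho(t)$. As $\rho$ is increasing and convex, $\rho(t)=t^p$ with $p\ge1$.

By (E), the vertices of a regular simplex with equal weights are assigned their centroid. If $m$ commutes with affine maps, this holds for every simplex. For the vertices $e_1,\dots,e_d$ and $-\sum_je_j$, criterion (1) at the origin gives $d^{(p-2)/2}=1$. Hence $p=2$. □

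We now consider three well-known properties of the Fermat-Weber point. The first allows the reduction to the unit circle in [4]. The second is Witzgall's majority principle [17]. The third contains a very weak form of robustness, compare Lopuhaä and Rousseeuw [12].

**Theorem 4.3.** *For a location rule with (E), (C) and (I), each of the following statements holds if and only if the rule selects the Fermat-Weber point.*

(a) *Moving a point of the support along its open ray from $m(w)$ does not change the chosen site.*

(b) *A point that carries more than half of the total weight is chosen.*

(c) *The rule commutes with dilations, and for some proper demand $w$ and some $\varepsilon>0$ the set $\{m(w+\varepsilon[P]):P\in\mathbb R^d\}$ is bounded.*

*Proof.* For $\rho(t)=t$, statements (a) and (b) follow from (1). For (c), let $W=\sum_iw_i>\varepsilon$ and $x=m(w+\varepsilon[P])$. Comparing the objective values at $x$ and $0$ gives $(W-\varepsilon)\|x\|\le2\sum_iw_i\|P_i\|$.

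For the converses let $r,s>0$ be points of differentiability of $\rho$.

Assume (a). In $b(0,r)$ move the point $re_1$ to $se_1$. Then (1) gives $\rho'(s)=\rho'(r)$, so $\rho$ is linear.

Assume (b). For $\varepsilon>0$ the origin is chosen for the demand $(1+(2d+1)\varepsilon)[0]+[re_1]+\varepsilon b(0,r)$. By (1), $\rho'(r)\le(1+(2d+1)\varepsilon)\rho'_+(0)$. Letting $\varepsilon\to0$ and using convexity, we see that $\rho$ is linear.

Assume (c). By Corollary 4.2 we may take $\rho(t)=t^p$. If $p>1$, then $x=m(w+\varepsilon[P])$ satisfies
$$\varepsilon\|P-x\|^{p-1}\le\sum_iw_i\|P_i-x\|^{p-1}.$$
This is impossible if $x$ stays bounded while $\|P\|\to\infty$. Hence $p=1$. □

## 5 Location rules for unweighted customers

Axiomatic location theory usually deals with unordered lists of customers, that is, with integer weights. Continuity in the weights then has no content. We replace it by the following condition.

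- **(C′)** If the supports of proper demands $w^k$ lie in a common bounded set, and the $w^k$ converge weakly to a proper demand $w$ after all are normalized to total weight one, then $m(w^k)\to m(w)$.

**Theorem 5.1.** *Let $d\ge2$. A rule defined on the proper demands with integer weights is consistent and satisfies (E) and (C′) if and only if it is the restriction of a Weber rule.*

*Proof.* Weber rules have these properties by Proposition 2.3. Conversely, consistency gives $m(kw)=m(w)$ for positive integers $k$. So $m$ extends to rational weights, and its level sets are closed under positive rational combinations. It suffices to construct $V$ with (V1) for rational demands, (V2), and (V3) for real demands. Subsections 3.2 and 3.3 then apply without change.

*Step 1: intermediate values.* Let $w,w'$ be proper axial rational demands of total weight one, let $\mu(w)\le t\le\mu(w')$, and let $N\ge2$. We claim that there is a demand
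$$q=\Big(1-\frac1N\Big)z+\frac1N\,v\quad\text{with}\quad\mu(q)=t. \tag{8}$$
Here $z$ is a rational convex combination of $w$ and $w'$. The demand $v$ is axial and rational, has total weight one, and is supported in the convex hull of the two supports.

Among the demands $(1-\frac jN)w+\frac jNw'$, $j=0,\dots,N$, there are two consecutive ones whose values of $\mu$ enclose $t$. They have the form $(1-\frac1N)z+\frac1Nv$ with a common $z$, and with $v=w$ and $v=w'$, respectively. Write $w$ and $w'$ in the form $\frac1{2k}\sum_{i=1}^k([P_i]+[\sigma P_i])$ with the same $k$, and move the points $P_i$ along segments from one list to the other. By (C′), $\mu$ varies continuously. This proves (8).

*Step 2: Lemma 3.1.* Let $w,w'$ be proper axial rational demands of total weight one, and let $w''$ be a rational convex combination of them. Suppose that $\mu(w),\mu(w')<t<\mu(w'')$. Step 1 for the pairs $(w,w'')$ and $(w',w'')$ gives demands $q_1,q_2$ with corresponding $z_1,z_2$. The demand $w''$ is a rational convex combination of $z_1$ and $z_2$. The same combination of $q_1$ and $q_2$ has $\mu=t$, and it equals $(1-\frac1N)w''+\frac1Nv$ with $v$ of total weight one supported in a fixed bounded set. For $N\to\infty$, (C′) gives $\mu(w'')=t$, a contradiction. The reversed inequalities are excluded in the same way.

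*Step 3: (V1) and (V2).* In the proof of Lemma 3.2 we now use the rational points of $O$. The real convex hulls of $\{\mu>0\}$ and $\{\mu\le0\}$ are disjoint. Indeed, two intersecting polytopes with rational vertices have a common point that is a rational convex combination of the vertices of each. Hence the two sets can be separated. The strict signs and the uniqueness of $\Lambda_S$ follow as before, because the rational points are dense and $\mu$ is continuous on them. The rest of that proof, the invariance of $V$, and the proofs of (V1) and (V2) need only rational weights and rational $\varepsilon$.

*Step 4: (V3).* By (C′), for every ball around the origin there is a rational $\varepsilon>0$ such that $\mu(b(e,1)+\varepsilon[P]+\varepsilon[\sigma P])>0$ for all $P$ in the ball. By (2), $V_e$ is bounded below on the ball, and hence so is every $V_u$.

Let $w$ be a real axial demand of total weight one with $V_e(w)=0$. Since $V_e$ takes both signs on proper axial demands, there are proper axial rational demands $w_N^\pm$ of total weight one, supported in a fixed finite set, with
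$$w_N^\pm\to w,\qquad V_e(w_N^-)<0<V_e(w_N^+).$$
By (2) and Step 1 there is a demand $q_N=(1-\frac1N)z_N+\frac1Nv_N$ with $m(q_N)=0$. Property (V1) gives
$$\Big(1-\frac1N\Big)V_u(z_N)\le-\frac1N\,V_u(v_N).$$
Here $z_N\to w$ on a fixed finite set, and $V_u(v_N)$ is bounded below. Therefore $V_u(w)\le0$, which is (V3). □

## 6 Conclusion

Among single-valued location rules that commute with Euclidean isometries and are continuous in the weights, convexity of the inverse problem characterizes the Weber model with a convex transportation cost. Within this class, the inverse Fermat-Weber problem of Burkard, Galavii and Gassner is the general convex case: for almost every prespecified point, all other convex inverse problems arise from it by rescaling the data. Our proof depends on the rule choosing a single point. It remains open whether set-valued rules admit a similar characterization, which would have to include nonconvex transportation costs.

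## References

[1] Aczél, J., *Lectures on Functional Equations and Their Applications.* Academic Press, 1966.

[2] Brady, R.L. and C.P. Chambers, Spatial implementation. *Games and Economic Behavior* **94**, 2015, 200-205.

[3] Brady, R.L. and C.P. Chambers, A spatial analogue of May's Theorem. *Social Choice and Welfare* **47**, 2016, 127-139.

[4] Burkard, R.E., M. Galavii and E. Gassner, The inverse Fermat-Weber problem. *Report 2008-14*, Graz University of Technology, 2008.

[5] Burkard, R.E., C. Pleschiutschnig and J.Z. Zhang, Inverse median problems. *Discrete Optimization* **1**, 2004, 23-39.

[6] Cai, M.C., X.G. Yang and J.Z. Zhang, The complexity analysis of the inverse center location problem. *Journal of Global Optimization* **15**, 1999, 213-218.

[7] Dekel, E., An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. *Journal of Economic Theory* **40**, 1986, 304-318.

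[8] Foster, D.P. and R.V. Vohra, An axiomatic characterization of a class of locations in tree networks. *Operations Research* **46**, 1998, 347-354.

[9] Frongillo, R. and I.A. Kash, Vector-valued property elicitation. *Proceedings of the 28th Conference on Learning Theory*, 2015.

[10] Holzman, R., An axiomatic approach to location on networks. *Mathematics of Operations Research* **15**, 1990, 553-563.

[11] Lambert, N.S., D.M. Pennock and Y. Shoham, Eliciting properties of probability distributions. *Proceedings of the 9th ACM Conference on Electronic Commerce*, 2008, 129-138.

[12] Lopuhaä, H.P. and P.J. Rousseeuw, Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Annals of Statistics* **19**, 1991, 229-248.

[13] McMorris, F.R., H.M. Mulder and F.S. Roberts, The median procedure on median graphs. *Discrete Applied Mathematics* **84**, 1998, 165-181.

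[14] Megiddo, N. and A. Tamir, Linear time algorithms for some separable quadratic programming problems. *Operations Research Letters* **13**, 1993, 203-211.

[15] Osband, K.H., *Providing Incentives for Better Cost Forecasting.* Ph.D. thesis, University of California, Berkeley, 1985.

[16] Pivato, M., Variable-population voting rules. *Journal of Mathematical Economics* **49**, 2013, 210-221.

[17] Witzgall, C., Optimal location of a central facility: mathematical models and concepts. *National Bureau of Standards Report 8388*, 1964.

[18] Young, H.P., Social choice scoring functions. *SIAM Journal on Applied Mathematics* **28**, 1975, 824-838.
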